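\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title{\textbf{RIP Bounds of Optimal Order for Relaxed Optimal Thresholding with Repeated Data Compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The relaxed optimal $k$-thresholding algorithm ROT$\omega$ and its pursuit version ROTP$\omega$ solve $\omega$ convex compression problems per iteration. Zhao and Luo proved that both algorithms recover $k$-sparse signals when the restricted isometry constant $\delta_{3k}$ of the sensing matrix is below a bound of order $1/\omega$, and they asked whether this bound can be improved. We determine its correct order: it is $\omega^{-1/3}$ for ROT$\omega$ and $\omega^{-1/4}$ for ROTP$\omega$. For every $\omega\geq2$, the condition $\delta_{3k}\leq\frac12(\omega+1)^{-1/3}$ guarantees linear convergence and stability under noise for both algorithms. For $\omega=2$ and $\omega=3$, the bounds $1/7$ and $1/9$ are raised to $3/8$ and $1/3$. For ROTP$\omega$ it also suffices that $\delta_{3k}\leq c_0\omega^{-1/4}$, where $c_0$ is an absolute constant. Two explicit examples, in which the algorithms start from zero and fail on exact measurements, show that both orders are best possible.

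\section{Introduction}

A basic task of compressed sensing is to estimate a sparse or nearly sparse signal $x\in\mathbb{R}^n$ from measurements $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m<n$ and $\nu$ is an error vector \cite{CT05,FR13}. For a given sparsity level $k<n$, the task is commonly modelled as
\begin{equation}\label{L0}
\min_z\{\|y-Az\|_2^2:~\|z\|_0\leq k\}.
\end{equation}

Iterative hard thresholding \cite{BD09} and hard thresholding pursuit \cite{F11} approach (\ref{L0}) by taking a gradient step and keeping the $k$ largest entries of the result. That choice of entries ignores the residual. Zhao \cite{Z20} proposed to keep the $k$ entries that fit the measurements best. Relaxing this combinatorial choice to a convex quadratic program, called a data compression, gives the algorithms ROT and ROTP, which he proved convergent under the restricted isometry property (RIP) with $\delta_{3k}\leq1/5$. His experiments favoured compressing two or three times per iteration. The algorithms with $\omega$ compressions are called ROT$\omega$ and ROTP$\omega$.

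The work closest to ours is that of Zhao and Luo \cite{ZL21}, who gave the first guarantee for $\omega\geq2$. Their main theorem \cite[Theorem 4.5]{ZL21} gives linear convergence of ROT$\omega$, up to the noise level, when $\delta_{3k}<\gamma(\omega)$, where $\gamma(\omega)\in(0,1)$ solves
\begin{equation}\label{old}
(2\omega+1)\gamma\sqrt{\frac{1+\gamma}{1-\gamma}}+\gamma=1 .
\end{equation}
Their bound for ROTP$\omega$ is slightly smaller. Both bounds are below $\frac12(\omega+1)^{-1}$, and their improvement was posed as an open question in \cite{ZL21}. Later papers treat Newton-type directions \cite{MZ22}, partial gradients \cite{MZKS22}, and ROT and ROTP with sub-Gaussian measurements \cite{XZ21}. Sun, Zhou and Zhao \cite{SZZ23} extended the analysis for general $\omega$ to heavy-ball directions. We know of no published condition for ROT$\omega$ or ROTP$\omega$ that decays more slowly than $1/\omega$, and of no example showing that any decay is needed.

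This paper settles the dependence on $\omega$ up to constant factors. Let $\Delta_{\rm ROT}(\omega)$ be the supremum of the numbers $\gamma\in(0,1)$ with the following property: for every $k$, every $A$ with $\delta_{3k}<\gamma$ and every $k$-sparse $x$, each sequence generated by ROT$\omega$ from $y=Ax$ and a $k$-sparse initial point converges to $x$. Define $\Delta_{\rm ROTP}(\omega)$ in the same way. We prove that, for large $\omega$,
\begin{equation}\label{summary}
\begin{aligned}
(1-o(1))\,\omega^{-1/3}&\leq\Delta_{\rm ROT}(\omega)\leq(1+\sqrt5)\,\omega^{-1/3},\\
c_0\,\omega^{-1/4}&\leq\Delta_{\rm ROTP}(\omega)\leq32^{1/4}\,\omega^{-1/4},
\end{aligned}
\end{equation}
where $c_0>0$ is an absolute constant. The lower bounds come from Theorems \ref{ThmA} and \ref{ThmB}, which allow noise and non-sparse signals. The condition of Theorem \ref{ThmA} is explicit, applies to both algorithms, and is weaker than that of \cite{ZL21} for every $\omega\geq2$. The upper bounds are Theorems \ref{ThmC} and \ref{ThmD}. By (\ref{summary}), no RIP bound independent of $\omega$ exists, and the pursuit step changes the order of the admissible constant.

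Section 2 recalls the algorithms and records the optimality conditions of a compression. Section 3 proves the bound of order $\omega^{-1/3}$, and Section 4 the bound of order $\omega^{-1/4}$. Section 5 contains the two examples, and Section 6 lists the remaining questions.

\emph{Notation.} We write $\mathbf{e}$ for the all-ones vector, $I$ for the identity matrix and $\otimes$ for the entrywise product. The number of nonzero entries of $z$ is $\|z\|_0$, and $z$ is $k$-sparse if $\|z\|_0\leq k$. For an index set $U$ with complement $\overline U$, the vector $z_U$ agrees with $z$ on $U$ and vanishes on $\overline U$. The operator ${\cal H}_k$ keeps $k$ entries of largest magnitude and sets the others to zero. Absolute values, maxima, squares and square roots of vectors are taken entrywise, and $\lambda^+=\max\{\lambda,0\}$. The set $S$, with $|S|=k$, indexes $k$ largest magnitudes of the signal $x$. We put $\nu'=Ax_{\overline S}+\nu$, so that $y=Ax_S+\nu'$.

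\section{Relaxed optimal thresholding algorithms}

The compression problems are posed over the polytope
$${\cal P}=\Big\{w\in\mathbb{R}^n:~\sum_{i=1}^nw_i=k,~0\leq w\leq\mathbf{e}\Big\},$$
which is the convex hull of the indicator vectors of the $k$-element index sets.

\vskip 0.08in
\textbf{ROT$\omega$ and ROTP$\omega$ Algorithms} \cite{Z20,ZL21}. Given $(A,y,k)$, an integer $\omega$ and a $k$-sparse point $x^0$, carry out the following steps for $p=0,1,\dots$.
\begin{itemize}
\item[S1.] Put $z^0=x^p+A^T(y-Ax^p)$. For $j=1,\dots,\omega$, find a solution $w^{(j)}$ of
\begin{equation}\label{QP}
\min_w\{\|y-A(z^{j-1}\otimes w)\|_2^2:~w\in{\cal P}\}
\end{equation}
and put $z^j=z^{j-1}\otimes w^{(j)}$.
\item[S2.] Put $x^\#={\cal H}_k(z^\omega)$ and $T={\rm supp}(x^\#)$. In ROT$\omega$, take $x^{p+1}=x^\#$. In ROTP$\omega$, take for $x^{p+1}$ a minimizer of $\|y-Az\|_2$ subject to ${\rm supp}(z)\subseteq T$.
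\end{itemize}

Our results hold for any choice of minimizers and any way of breaking ties. Since $x^1$ is always $k$-sparse, a non-sparse initial point only delays the estimates by one iteration. We assume $\omega\geq2$ throughout.

Each entry $z_i^j$ moves monotonically towards zero as $j$ grows. Write $r^j=A^T(y-Az^j)$. We will use the convexity inequality
\begin{equation}\label{convex}
\|y-Az'\|_2^2\geq\|y-Az\|_2^2-2(z'-z)^TA^T(y-Az).
\end{equation}
The analysis is organized around the multiplier of the equality constraint in (\ref{QP}).

\begin{Lem}\label{KKT}
For each $j=1,\dots,\omega$ there is a number $\lambda_j$ such that, for all $i$,
\begin{equation}\label{kkt}
w_i^{(j)}>0~\Rightarrow~z_i^{j-1}r_i^j\geq\lambda_j,\qquad w_i^{(j)}<1~\Rightarrow~z_i^{j-1}r_i^j\leq\lambda_j .
\end{equation}
Moreover, \emph{(i)} $z_i^jr_i^j\geq w_i^{(j)}\lambda_j$ for all $i$, and \emph{(ii)} if $\lambda_j\leq0$, then $\|y-Az^j\|_2\leq\|y-Az^{j-1}\|_2$.
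\end{Lem}

\emph{Proof.} The gradient of the objective of (\ref{QP}) at $w^{(j)}$ is $-2z^{j-1}\otimes r^j$, so (\ref{kkt}) is the Karush--Kuhn--Tucker condition. Multiplying its first inequality by $w_i^{(j)}$ gives (i). If $\lambda_j\leq0$, its second inequality gives
$$(z^{j-1}-z^j)^Tr^j=\sum_i(1-w_i^{(j)})z_i^{j-1}r_i^j\leq0,$$
and (ii) follows from (\ref{convex}). \hfill$\Box$

\section{Guaranteed performance of ROT$\omega$ and ROTP$\omega$}

We begin with the RIP and two of its standard consequences.

\begin{Def}\emph{\cite{CT05}}
The restricted isometry constant $\delta_q$ of $A$ is the least $\delta\geq0$ for which $|\,\|Av\|_2^2-\|v\|_2^2\,|\leq\delta\|v\|_2^2$ holds for all $q$-sparse vectors $v$.
\end{Def}

\begin{Lem}\label{basic}\emph{\cite{F11,FR13}}
If $|J\cup{\rm supp}(v)|\leq q$, then $\|[(I-A^TA)v]_J\|_2\leq\delta_q\|v\|_2$. If $|J|\leq q$, then $\|(A^Tu)_J\|_2\leq\sqrt{1+\delta_q}\,\|u\|_2$ for all $u\in\mathbb{R}^m$.
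\end{Lem}

In Sections 3 and 4 we fix an iteration $p$ and write
$$\delta=\delta_{3k},\qquad E=I-A^TA,\qquad\varepsilon=\|\nu'\|_2 .$$
The lemmas of these two sections assume $\delta\leq2/5$, which will follow from the hypotheses of the theorems. We use the norm
$$\|v\|_*=\max_{|U|\leq k}\|v_{S\cup U}\|_2 ,$$
which is monotone in $|v|$. By Lemma \ref{basic},
\begin{equation}\label{star}
\|A^T\nu'\|_*\leq1.2\,\varepsilon,\qquad\|Ev\|_*\leq\delta\|v\|_2\quad\textrm{if }|{\rm supp}(v)\setminus S|\leq k .
\end{equation}
Split the error after $j$ compressions into a head and a tail:
$$d^j=z^j-x_S=h^j+t^j,\qquad h^j=(d^j)_S,\qquad t^j=(z^j)_{\overline S}.$$
The numbers $\tau_j=\|t^j\|_*$ are nonincreasing in $j$. From $y=Ax_S+\nu'$ we get
\begin{equation}\label{xi}
r^j=\xi^j-d^j,\qquad\textrm{where }~\xi^j:=Ed^j+A^T\nu' .
\end{equation}
Similarly $d^0=E(x^p-x_S)+A^T\nu'$, and hence
\begin{equation}\label{eta}
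\eta:=\|d^0\|_*=\big(\|h^0\|_2^2+\tau_0^2\big)^{1/2}\leq\delta\|x^p-x_S\|_2+1.2\,\varepsilon .
\end{equation}

The tail need not be sparse. However, writing $w^{(j)}$ as a convex combination of indicator vectors gives
\begin{equation}\label{hull}
t^j=\sum_{|U|=k}\pi_U\,(t^{j-1})_U,\qquad\pi_U\geq0,\quad\sum_U\pi_U=1,\quad\|(t^{j-1})_U\|_2\leq\tau_{j-1}.
\end{equation}
We use (\ref{hull}) in place of the sorted blocks of \cite{Z20,ZL21}. Convex combinations of sparse vectors were used for a similar purpose by Cai and Zhang \cite{CZ14} in the study of $\ell_1$-minimization. Finally, put
$$\kappa=\sqrt{1+\delta}-\sqrt{1-\delta},\qquad\alpha=\alpha(\delta)=\frac{\kappa}{\sqrt{1-\delta}}=\sqrt{\frac{1+\delta}{1-\delta}}-1 .$$

\begin{Lem}\label{angle}
If $v$ and $v'$ are $k$-sparse with disjoint supports, then $|(Av)^TAv'|\leq\kappa\|Av\|_2\|v'\|_2$.
\end{Lem}

\emph{Proof.} We may take $v,v'$ to be unit vectors. Put $a=\|Av\|_2^2$ and $b=(Av)^TAv'$. The inner products of $Ev$ with the orthonormal vectors $v$ and $v'$ are $1-a$ and $-b$. Lemma \ref{basic} therefore gives $(1-a)^2+b^2\leq\delta^2$, and
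$$b^2\leq2a-a^2-(1-\delta^2)\leq2a-2a\sqrt{1-\delta^2}=\kappa^2a .$$
This is the claim. \hfill$\Box$

\vskip 0.08in
The next lemma describes one compression. As in \cite{Z20,ZL21}, we compare $w^{(j)}$ with the indicator vector of $S$. The key point is (\ref{small}): one compression with a nonnegative multiplier leaves a tail smaller than the error by a factor $\delta$, and the tail cannot grow back afterwards.

\begin{Lem}\label{one}
For $j=1,\dots,\omega$,
\begin{equation}\label{step}
\|Ad^j\|_2^2\leq\|Ah^{j-1}\|_2^2+\varepsilon^2,\qquad\|Ah^j\|_2\leq\|Ad^j\|_2+\kappa\tau_{j-1}.
\end{equation}
If $\lambda_j\geq0$, then also
\begin{equation}\label{small}
\tau_j\leq\delta\big(\|h^j\|_2^2+\tau_{j-1}^2\big)^{1/2}+1.2\,\varepsilon .
\end{equation}
\end{Lem}

\emph{Proof.} The point $Az^j$ is the projection of $y$ onto the convex set $\{A(z^{j-1}\otimes w):w\in{\cal P}\}$, which contains $A(z^{j-1})_S$. Hence $(\nu'-Ad^j)^T(Ah^{j-1}-Ad^j)\leq0$, and
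\begin{align*}
2\|Ad^j\|_2^2&\leq2(Ad^j)^T(\nu'+Ah^{j-1})-2(\nu')^TAh^{j-1}\\
&\leq\|Ad^j\|_2^2+\|\nu'+Ah^{j-1}\|_2^2-2(\nu')^TAh^{j-1}.
\end{align*}
This is the first inequality in (\ref{step}). The second follows from (\ref{hull}) and Lemma \ref{angle}:
$$\|Ah^j\|_2^2=(Ah^j)^TAd^j-\sum_U\pi_U(Ah^j)^TA(t^{j-1})_U\leq\|Ah^j\|_2\big(\|Ad^j\|_2+\kappa\tau_{j-1}\big).$$
Now let $\lambda_j\geq0$. For $i\notin S$, Lemma \ref{KKT}(i) and (\ref{xi}) give $z_i^j(\xi_i^j-z_i^j)\geq0$, so $|z_i^j|\leq|\xi_i^j|$. Thus
$$\tau_j\leq\|\xi^j\|_*\leq\sum_U\pi_U\|E(h^j+(t^{j-1})_U)\|_*+\|A^T\nu'\|_* ,$$
and (\ref{star}) yields (\ref{small}). \hfill$\Box$

\vskip 0.08in
To control all $\omega$ compressions, define, with $\alpha=\alpha(\delta)$,
\begin{equation}\label{Phi}
\Phi_\omega(\delta)=\sqrt{(1+\alpha)^2+(1+2\alpha)^2}+(\omega-2)\,\delta\alpha\,(1+\sqrt5\,\alpha).
\end{equation}
For $\delta\leq2/5$ one checks that
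\begin{equation}\label{crude}
\delta\leq\alpha\leq4\delta/3,\qquad\alpha(1+\sqrt5\,\alpha)\leq3\delta,\qquad\Phi_\omega(\delta)\leq3+3\omega\delta^2 .
\end{equation}

\begin{Lem}\label{head}
The number $D:=\max_{0\leq j\leq\omega}\|h^j\|_2$ satisfies
$$D+\tau_0\leq\Phi_\omega(\delta)\,\eta+(5\sqrt\omega+4\omega\delta)\,\varepsilon .$$
\end{Lem}

\emph{Proof.} Let $q$ be the first index $j\geq2$ with $\lambda_j\geq0$, and put $q=\omega$ if there is none. For $1\leq j<q$, Lemma \ref{KKT}(ii) and the optimality of $w^{(1)}$ give
$$\|Ad^j\|_2-\varepsilon\leq\|y-Az^j\|_2\leq\|y-Az^1\|_2\leq\|y-A(z^0)_S\|_2\leq\|Ah^0\|_2+\varepsilon .$$
By (\ref{step}), $\|Ah^j\|_2\leq\|Ah^0\|_2+\kappa\tau_0+2\varepsilon$ for these $j$. One more application of (\ref{step}) shows that
\begin{equation}\label{early}
\|Ah^j\|_2\leq\|Ah^0\|_2+2\kappa\tau_0+3\varepsilon\qquad(0\leq j\leq q).
\end{equation}

Suppose that $q<\omega$, so that $\lambda_q\geq0$. By (\ref{early}) and the RIP,
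$$\|h^q\|_2\leq\|h^0\|_2+\alpha(\|h^0\|_2+2\tau_0)+4\varepsilon\leq\|h^0\|_2+\sqrt5\,\alpha\eta+4\varepsilon .$$
Substituting this into (\ref{small}) gives
$$\tau_q\leq\bar\tau:=\delta(1+\sqrt5\,\alpha)\eta+3\varepsilon .$$
Hence $\tau_j\leq\bar\tau$ for all $j\geq q$. For $B,N\geq0$ we have $((B+\sqrt N\varepsilon)^2+\varepsilon^2)^{1/2}\leq B+\sqrt{N+1}\,\varepsilon$. Induction with (\ref{step}) therefore gives
$$\|Ah^j\|_2\leq\|Ah^q\|_2+(j-q)\kappa\bar\tau+\sqrt{j-q}\,\varepsilon\qquad(q\leq j\leq\omega).$$

Since $q\geq2$, we conclude, whether or not $q<\omega$, that
$$D+\tau_0\leq(1+\alpha)\|h^0\|_2+(1+2\alpha)\tau_0+(\omega-2)\alpha\bar\tau+\frac{3+\sqrt\omega}{\sqrt{1-\delta}}\,\varepsilon .$$
Apply the Cauchy--Schwarz inequality to the first two terms. The claim follows because $3\alpha\leq4\delta$ and the last fraction is at most $5\sqrt\omega$. \hfill$\Box$

\vskip 0.08in
The following estimate for the pursuit step goes back to Foucart \cite{F11}.

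\begin{Lem}\label{pursuit}
In ROTP$\omega$, $\|x^{p+1}-x_S\|_2\leq\|x_{S\setminus T}\|_2/\sqrt{1-\delta^2}+2\varepsilon$.
\end{Lem}

\emph{Proof.} Put $v=x^{p+1}-x_S$, $a=\|x_{S\setminus T}\|_2$ and $b=1.2\,\varepsilon$. The normal equations read $v_T=(Ev+A^T\nu')_T$, so $\|v\|_2^2\leq(\delta\|v\|_2+b)^2+a^2$. Solving this quadratic inequality gives
$$\|v\|_2\leq\frac{\delta b+\sqrt{b^2+(1-\delta^2)a^2}}{1-\delta^2}\leq\frac{a}{\sqrt{1-\delta^2}}+\frac{b}{1-\delta},$$
and the last term is at most $2\varepsilon$. \hfill$\Box$

\vskip 0.08in
These estimates yield our first performance guarantee.

\begin{Thm}\label{ThmA}
Let $y=Ax+\nu$ and $\omega\geq2$. Let $\bar\gamma(\omega)$ be the unique root in $(0,1)$ of
\begin{equation}\label{new}
\gamma^2\big(1+\Phi_\omega(\gamma)^2\big)=1,
\end{equation}
where $\Phi_\omega$ is given by (\ref{Phi}). If $\delta=\delta_{3k}<\bar\gamma(\omega)$, then the iterates of ROT$\omega$ and ROTP$\omega$ satisfy
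$$\|x^{p+1}-x_S\|_2\leq\rho\,\|x^p-x_S\|_2+(10\sqrt\omega+6\omega\delta)\,\|\nu'\|_2 ,$$
where
$$\rho=\delta\sqrt{1+\Phi_\omega(\delta)^2}<1~\textrm{ for ROT}\omega,\qquad\rho=\frac{\delta\,\Phi_\omega(\delta)}{\sqrt{1-\delta^2}}<1~\textrm{ for ROTP}\omega .$$
\end{Thm}

\emph{Proof.} The left-hand side of (\ref{new}) is continuous, strictly increasing, and zero at $\gamma=0$. At $\gamma=2/5$ we have $\alpha>1/2$ and $\Phi_\omega>5/2$, so it exceeds $1$. Hence the root is unique and smaller than $2/5$. For both algorithms, $\rho<1$ is equivalent to $\delta<\bar\gamma(\omega)$.

Write $\Phi=\Phi_\omega(\delta)$. Let $X$ be the set of $k$ indices kept by ${\cal H}_k$, so that $x^\#=(z^\omega)_X$. Since $|S\setminus X|=|X\setminus S|$,
$$\|(z^\omega)_{S\setminus X}\|_2\leq\|(z^\omega)_{X\setminus S}\|_2\leq\tau_0\leq\eta .$$
Consequently
$$\|x_{S\setminus T}\|_2\leq\|(x^\#-x_S)_S\|_2\leq D+\tau_0,\qquad\|(x^\#)_{\overline S}\|_2\leq\eta .$$
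For ROT$\omega$, Lemma \ref{head} now gives
$$\|x^{p+1}-x_S\|_2\leq\sqrt{1+\Phi^2}\,\eta+(5\sqrt\omega+4\omega\delta)\varepsilon .$$
For ROTP$\omega$, Lemmas \ref{head} and \ref{pursuit} give
$$\|x^{p+1}-x_S\|_2\leq\frac{\Phi\eta+(5\sqrt\omega+4\omega\delta)\varepsilon}{\sqrt{1-\delta^2}}+2\varepsilon .$$
Inserting (\ref{eta}) produces the stated values of $\rho$. Since $\Phi\leq3+1.2\,\omega\delta$ and $(1-\delta^2)^{-1/2}\leq1.1$, the coefficient of $\varepsilon$ is in both cases at most $6+5.5\sqrt\omega+6\omega\delta\leq10\sqrt\omega+6\omega\delta$. \hfill$\Box$

\begin{Cor}\label{CorA}
The hypothesis of Theorem \ref{ThmA} holds in each of the following cases:
\begin{itemize}
\item[\emph{(i)}] $\omega=2$ and $\delta_{3k}\leq3/8$;
\item[\emph{(ii)}] $\omega=3$ and $\delta_{3k}\leq1/3$;
\item[\emph{(iii)}] $\omega\geq2$ and $\delta_{3k}\leq\frac12(\omega+1)^{-1/3}$.
\end{itemize}
Moreover, $\omega^{1/3}\bar\gamma(\omega)\to1$ as $\omega\to\infty$.
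\end{Cor}

\emph{Proof.} For (i), $1+\Phi_2(3/8)^2=13-4\sqrt{11/5}<7.07<64/9$. For (ii), $\Phi_3(1/3)<2.58<\sqrt8$. In case (iii) we have $\delta<0.35$ and $(\omega-2)\delta^3\leq1/8-3\delta^3$. By (\ref{crude}), $\alpha\leq7/15$, so the square root in (\ref{Phi}) is at most $2.43$ and
$$\delta\,\Phi_\omega(\delta)\leq2.43\,\delta+3/8-9\delta^3\leq0.861 .$$
Here the cubic attains its maximum over $\delta\geq0$ at $\delta=0.3$. Since $0.35^2+0.861^2<1$, case (iii) follows.

Finally, (\ref{crude}) and (\ref{new}) give $(\omega-2)\bar\gamma^3\leq1$, so $\bar\gamma\to0$ and $\bar\gamma\,\Phi_\omega(\bar\gamma)\to1$. Since $\alpha(\gamma)/\gamma\to1$ as $\gamma\to0$, this means that $\omega\bar\gamma^3\to1$. \hfill$\Box$

\vskip 0.08in
The bounds given in \cite{ZL21} for $\omega=2$ and $\omega=3$ are $1/7$ and $1/9$. In general, comparing (iii) with (\ref{old}) shows that $\bar\gamma(\omega)>(\omega+1)^{2/3}\gamma(\omega)$ for every $\omega\geq2$.

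\section{A weaker condition for ROTP$\omega$}

By Lemma \ref{pursuit}, the error of ROTP$\omega$ is governed by the entries of $x_S$ that $T$ misses. Section 3 bounded their norm by $D+\tau_0$. We now show that $D$ can be replaced by $\delta D$, up to constants.

Changing the signs of some columns of $A$, together with the corresponding entries of all vectors, we may assume that $x_i\geq0$ for $i\in S$. Define
$$M=\max\{|d^0|,|\xi^1|,\dots,|\xi^\omega|\}\in\mathbb{R}^n,\qquad\mu=\|M\|_*,\qquad\Lambda=\max_{1\leq j\leq\omega}\lambda_j^+ .$$
The entrywise maximum is needed because different entries may be lost in different compressions. We first bound the missed entries in terms of $\mu$, and then estimate $\mu$.

\subsection{The entries missed by the support}

Let $i\notin S$. Then $|z_i^j|\leq|z_i^0|\leq M_i$ for all $j$. By (\ref{kkt}) and (\ref{xi}),
\begin{equation}\label{off}
w_i^{(j)}>0\quad\Rightarrow\quad\lambda_j\leq z_i^{j-1}(\xi_i^j-z_i^j)\leq M_i^2\qquad(i\notin S).
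\end{equation}
Define $\beta^j\in\mathbb{R}^n$ by $\beta_i^j=((1-w_i^{(j)})\lambda_j^+)^{1/2}$ for $i\in S$ and $\beta_i^j=0$ otherwise. Since $w^{(j)}\in{\cal P}$ and $|S|=k$, (\ref{off}) gives
\begin{equation}\label{beta}
\|\beta^j\|_2^2=\sum_{i\notin S}w_i^{(j)}\lambda_j^+\leq\sum_{i\notin S}w_i^{(j)}M_i^2\leq\mu^2 .
\end{equation}
Let $S'=\{i\in S:x_i>2M_i\}$. For $i\in S'$ put $s_i^j=z_i^j-x_i/2$. Then $s_i^0>0$, the sequence $s_i^0,s_i^1,\dots$ is nonincreasing, and $0\leq z_i^j\leq x_i+M_i\leq2x_i$.

\begin{Lem}\label{scalar}
For $i\in S'$ and $1\leq j\leq\omega$,
\begin{equation}\label{up}
(s_i^j)^2\leq x_i^2/4-\lambda_j^++2M_ix_i+(\beta_i^j)^2 .
\end{equation}
If $s_i^j<s_i^{j-1}$, then also
\begin{equation}\label{low}
s^2\geq x_i^2/4-\lambda_j^+-2M_ix_i\qquad\textrm{for all }s\in[s_i^j,s_i^{j-1}].
\end{equation}
\end{Lem}

\emph{Proof.} For $\zeta=s+x_i/2$ we have $\zeta(x_i-\zeta)=x_i^2/4-s^2$. If $\lambda_j>0$, Lemma \ref{KKT}(i) reads
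\begin{equation}\label{price}
z_i^j(x_i-z_i^j+\xi_i^j)\geq\lambda_j-(\beta_i^j)^2 ,
\end{equation}
and (\ref{up}) follows from $|z_i^j\xi_i^j|\leq2M_ix_i$. If $\lambda_j\leq0$, then (\ref{up}) follows from $z_i^j(x_i-z_i^j)\geq-z_i^jM_i\geq-2M_ix_i$.

Now suppose that $s_i^j<s_i^{j-1}$, so that $w_i^{(j)}<1$. We claim that $\zeta(x_i-\zeta+\xi_i^j)\leq\lambda_j^+$ for every $\zeta\in[z_i^j,z_i^{j-1}]$. This is clear if the second factor is nonpositive. Otherwise the product is at most $z_i^{j-1}(x_i-z_i^j+\xi_i^j)$, which is at most $\lambda_j$ by (\ref{kkt}). The claim and $|\zeta\xi_i^j|\leq2M_ix_i$ give (\ref{low}). \hfill$\Box$

\begin{Lem}\label{missed}
$\|x_{S\setminus T}\|_2\leq10\mu$.
\end{Lem}

\emph{Proof.} We first show that
\begin{equation}\label{entry}
x_i\leq8M_i+2\max\{\sqrt\Lambda,|z_i^\omega|\}\qquad(i\in S).
\end{equation}
This is clear if $i\notin S'$ or $z_i^\omega>x_i/2$. Otherwise $s_i^j\leq0<s_i^{j-1}$ for some $j$. Then (\ref{low}) with $s=0$ gives $x_i^2\leq4\Lambda+8M_ix_i$, which implies (\ref{entry}).

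\textbf{\emph{Case 1.}} $|T|=k$. Match the indices $i\in S\setminus T$ one-to-one with the indices $l\in T\setminus S$. For a matched pair, $|z_i^\omega|\leq|z_l^\omega|\leq M_l$. Since $z_l^\omega\neq0$, all the weights $w_l^{(j)}$ are positive, so $\sqrt\Lambda\leq M_l$ by (\ref{off}). Thus $x_i\leq8M_i+2M_l$, and the claim follows.

\textbf{\emph{Case 2.}} $|T|<k$. Then $T={\rm supp}(z^\omega)$, and by (\ref{entry}) it suffices to show that $\Lambda=0$. Suppose not, and let $j$ be the last index with $\lambda_j>0$. By Lemma \ref{KKT}(i), $z_i^jr_i^j>0$ whenever $w_i^{(j)}>0$. There are at least $k$ such indices, and $z^j$ vanishes at all others. By (\ref{convex}), $z^j$ is therefore the unique minimizer of $\|y-Az\|_2$ over $\{z^j\otimes w:0\leq w\leq\mathbf{e}\}$. This set contains $z^\omega$, and $\|y-Az^\omega\|_2\leq\|y-Az^j\|_2$ by Lemma \ref{KKT}(ii). Hence $z^\omega=z^j$ has at least $k$ nonzero entries, a contradiction. \hfill$\Box$

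\subsection{A maximal inequality and the RIP bound}

Put $\ell=\lfloor\log_2\omega\rfloor+1$. The next lemma uses the dyadic argument of the classical Rademacher--Menshov inequality.

\begin{Lem}\label{RM}
Let $v^0,\dots,v^N$, with $N\leq\omega$, be supported on a common set $S\cup U$ with $|U|\leq k$. If each entry $v_i^j$ is monotone in $j$, then
$$\Big\|\max_j|E(v^j-v^0)|\Big\|_*\leq\delta\ell\,\|v^N-v^0\|_2 .$$
\end{Lem}

\emph{Proof.} For $0\leq b<\ell$, let ${\cal D}_b$ be the list of increments $v^{(a+1)2^b}-v^{a2^b}$ with integers $a\geq0$ and $(a+1)2^b\leq N$. The binary expansion of $j$ writes $v^j-v^0$ as a sum with at most one term from each list. Hence
$$\max_j|E(v^j-v^0)|\leq\sum_{b=0}^{\ell-1}\Big(\sum_{u\in{\cal D}_b}|Eu|^2\Big)^{1/2}.$$
By (\ref{star}), the $b$th summand has $\|\cdot\|_*$-norm at most $\delta(\sum_{u\in{\cal D}_b}\|u\|_2^2)^{1/2}$. In each coordinate the increments have a common sign, so this is at most $\delta\|v^N-v^0\|_2$. \hfill$\Box$

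\vskip 0.08in
Applying Lemma \ref{RM} directly to $h^1,\dots,h^\omega$ would cost a logarithmic factor in the final bound. To avoid it, we show that these vectors behave, up to a small error, like consecutive points of a curve of length $O(D+\mu)$.

\begin{Lem}\label{curve}
Put $R=D+\mu$. There are numbers $-1\leq\theta_1\leq\dots\leq\theta_\omega\leq1$ such that
$$\|h^j-h^l\|_2\leq5R(\theta_l-\theta_j)+230\sqrt{\mu R}\qquad(1\leq j<l\leq\omega).$$
\end{Lem}

\emph{Proof.} Choose $q$ with $\lambda_q^+=\Lambda$. For $i\in S'$ and $0\leq\lambda\leq\Lambda$ define
$$c_i=\max\{x_i^2/4,\Lambda\},\qquad\sigma_i(\lambda)=\sqrt{c_i-\lambda},$$
$$b_i=\Lambda/\sqrt{c_i},\qquad g_i=12M_i+4\sqrt{M_ib_i}+\beta_i^q ,$$
and put $b_i=g_i=0$ outside $S'$. If $\Lambda>0$, then (\ref{price}) at $j=q$, together with $z_i^q\leq4\sqrt{c_i}$ and $\beta_i^q\leq\sqrt{c_i}$, gives $b_i\leq4|h_i^q|+4M_i+\beta_i^q$. If $\Lambda=0$, then $b=0$. In both cases (\ref{beta}) and the Cauchy--Schwarz inequality yield
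\begin{equation}\label{bg}
\|b\|_2\leq5R,\qquad\|g\|_2\leq13\mu+4\sqrt{5\mu R}\leq22\sqrt{\mu R}.
\end{equation}

Fix $i\in S'$, and omit the subscript $i$ until the last paragraph of the proof. Inequality (\ref{up}) at $j=q$ shows that $0\leq c-x^2/4\leq2Mx+(\beta^q)^2$. Thus (\ref{up}) and (\ref{low}) imply, respectively,
$$(s^j)^2\leq\sigma(\lambda_j^+)^2+2Mx+(\beta^j)^2,\qquad s^2\geq\sigma(\lambda_j^+)^2-4Mx-(\beta^q)^2 .$$
If $x^2<8\Lambda$, then $c\leq2\Lambda$ and $x\leq4b$, so $4Mx\leq16Mb$. If $x^2\geq8\Lambda$, then $\sigma(\lambda_j^+)^2\geq x^2/8$, so $4Mx\leq12M\sigma(\lambda_j^+)$. In either case, taking square roots gives
\begin{align}
|s^j|&\leq\sigma(\lambda_j^+)+g+\beta^j,\label{up2}\\
|s|&\geq\sigma(\lambda_j^+)-g\qquad\textrm{for }s\in[s^j,s^{j-1}],\textrm{ provided }s^j<s^{j-1}.\label{low2}
\end{align}

Define
$$\Lambda_j=\max_{1\leq a\leq j}\lambda_a^+\quad(j\leq q),\qquad\Lambda_j=\max_{j\leq a\leq\omega}\lambda_a^+\quad(j\geq q).$$
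Let $a(j)$ be an index attaining the maximum, and put $\sigma^j=\sigma(\Lambda_j)$. The sequence $\sigma^j$ is nonincreasing for $j\leq q$ and nondecreasing for $j\geq q$. By (\ref{up2}), $|s^q|\leq\sigma^q+2g$. We claim that if $j<l\leq q$ or $q\leq j<l$, then
\begin{equation}\label{incr}
0\leq s^j-s^l\leq|\sigma^j-\sigma^l|+5g+\beta^{a(j)}+\beta^{a(l)} .
\end{equation}
To prove this we may assume that $s^l<s^j$.

\textbf{\emph{Case 1.}} $j<l\leq q$. By (\ref{up2}), $s^j\leq s^{a(j)}\leq\sigma^j+g+\beta^{a(j)}$. It remains to show that $s^l\geq\sigma^l-4g$. The interval $[s^l,s^0]$ is covered by the nondegenerate intervals $[s^a,s^{a-1}]$ with $a\leq l$, so (\ref{low2}) gives $|s|\geq\sigma^l-g$ on it. If $s^l\geq0$, we are done. Otherwise the interval contains $0$. Then $\sigma^q\leq\sigma^l\leq g$, and $s^l\geq s^q\geq-3g\geq\sigma^l-4g$.

\textbf{\emph{Case 2.}} $q\leq j<l$. Now (\ref{low2}) gives $|s|\geq\sigma^j-g$ on $[s^l,s^j]$. If $s^l\geq0$, then
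$$s^j-s^l\leq s^q-s^l\leq(\sigma^q+2g)-(\sigma^j-g)\leq3g .$$
So let $s^l<0$. By (\ref{up2}), $s^l\geq s^{a(l)}\geq-\sigma^l-g-\beta^{a(l)}$, and it remains to show that $s^j\leq-\sigma^j+4g$. If $s^j\leq0$, this follows from $|s^j|\geq\sigma^j-g$. Otherwise $0\in[s^l,s^j]$. Then $\sigma^q\leq\sigma^j\leq g$, and $s^j\leq s^q\leq3g\leq-\sigma^j+4g$. This proves (\ref{incr}).

If $\Lambda=0$, put $\theta_j=0$ for all $j$. Otherwise put $\theta_j=-\sqrt{1-\Lambda_j/\Lambda}$ for $j\leq q$ and $\theta_j=\sqrt{1-\Lambda_j/\Lambda}$ for $j\geq q$. These numbers are nondecreasing in $j$ and do not depend on $i$. We have $\sigma^j=\phi(\theta_j)$, where $\phi(\theta)=(c-\Lambda+\Lambda\theta^2)^{1/2}$. On $[-1,1]$ we have $\phi(\theta)\geq\sqrt c\,|\theta|$, so $|\phi'(\theta)|=\Lambda|\theta|/\phi(\theta)\leq b$ for $\theta\neq0$. Hence $|\sigma^j-\sigma^l|\leq b(\theta_l-\theta_j)$.

We now collect the coordinates. For $i\in S'$ we have $h_i^j-h_i^l=s_i^j-s_i^l$. For $i\in S\setminus S'$ we have $|h_i^j-h_i^l|\leq|z_i^0|\leq3M_i$. In Cases 1 and 2, (\ref{beta}), (\ref{bg}) and (\ref{incr}) therefore give
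$$\|h^j-h^l\|_2\leq5R(\theta_l-\theta_j)+110\sqrt{\mu R}+5\mu\leq5R(\theta_l-\theta_j)+115\sqrt{\mu R}.$$
If $j<q<l$, add the estimates for the pairs $(j,q)$ and $(q,l)$. \hfill$\Box$

\begin{Lem}\label{maximal}
If $\delta\ell^4\leq10^{-6}$, then $\mu\leq2\eta+24\,\delta D+2\varepsilon$.
\end{Lem}

\emph{Proof.} By the definition of $M$,
\begin{equation}\label{split}
\mu\leq\eta+1.2\,\varepsilon+\Big\|\max_{j\geq1}|Et^j|\Big\|_*+\Big\|\max_{j\geq1}|Eh^j|\Big\|_* .
\end{equation}
For the tail, put $v^1=t^0$ and $v^j=v^{j-1}\otimes w^{(j)}$ for $j\geq2$. Then $t^j=w^{(1)}\otimes v^j=\sum_U\pi_U(v^j)_U$, where the convex weights $\pi_U$ represent $w^{(1)}$ and do not depend on $j$. Applying (\ref{star}) and Lemma \ref{RM} for each $U$ gives
\begin{equation}\label{tailmax}
\Big\|\max_{j\geq1}|Et^j|\Big\|_*\leq\delta(1+\ell)\tau_0\leq2\delta\ell\eta .
\end{equation}

For the head, divide $[-1,1]$ into $\ell^2$ intervals of equal length, and group the indices $j$ by the interval containing $\theta_j$. This partitions $\{1,\dots,\omega\}$ into $L\leq\ell^2$ runs $J_1,\dots,J_L$ of consecutive indices, with first elements $1=j_1<\dots<j_L$. Entrywise,
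$$\max_{j\geq1}|Eh^j|\leq|Eh^1|+\sum_{a=1}^{L-1}|E(h^{j_{a+1}}-h^{j_a})|+\Big(\sum_{a=1}^L\max_{j\in J_a}|E(h^j-h^{j_a})|^2\Big)^{1/2}.$$
We take the norm $\|\cdot\|_*$ of the three terms. The first contributes at most $\delta R$. By Lemma \ref{curve}, the second contributes at most $\delta(10R+230\ell^2\sqrt{\mu R})$. By Lemmas \ref{RM} and \ref{curve}, the third contributes at most
$$\sqrt L\,\delta\ell\big(10R/\ell^2+230\sqrt{\mu R}\big)\leq\delta\big(10R+230\ell^2\sqrt{\mu R}\big).$$
Since $460\ell^2\sqrt{\mu R}\leq R+230^2\ell^4\mu$, the total is at most $22\delta R+230^2\delta\ell^4\mu$. Together with (\ref{split}) and (\ref{tailmax}), this gives
$$\mu\leq(1+2\delta\ell)\eta+1.2\,\varepsilon+22\,\delta D+(22\delta+230^2\delta\ell^4)\mu .$$
The coefficient of $\mu$ on the right is less than $0.053$, and the claim follows. \hfill$\Box$

\vskip 0.08in
We can now state the second performance guarantee.

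\begin{Thm}\label{ThmB}
There are absolute constants $c_0,C>0$ with the following property. Let $y=Ax+\nu$ and $\omega\geq2$. If
$$\delta=\delta_{3k}\leq c_0\,\omega^{-1/4},$$
then the iterates of ROTP$\omega$ satisfy
$$\|x^{p+1}-x_S\|_2\leq\rho'\,\|x^p-x_S\|_2+C(1+\omega\delta^2)\|\nu'\|_2,\qquad\rho':=C(\delta+\omega\delta^4)\leq\tfrac12 .$$
\end{Thm}

\emph{Proof.} The quantity $\ell^4\omega^{-1/4}$ is bounded in $\omega$. So if $c_0$ is small enough, then $\delta\ell^4\leq10^{-6}$, and in particular $\delta\leq2/5$. Lemmas \ref{pursuit}, \ref{missed} and \ref{maximal} give
$$\|x^{p+1}-x_S\|_2\leq11\mu+2\varepsilon\leq22\eta+264\,\delta D+24\varepsilon .$$
By Lemma \ref{head} and (\ref{crude}),
$$\delta D\leq(3\delta+3\omega\delta^3)\eta+(5\delta\sqrt\omega+4\omega\delta^2)\varepsilon .$$
Inserting (\ref{eta}) and using $2\delta\sqrt\omega\leq1+\omega\delta^2$ gives the stated inequality, with an absolute constant $C$ that does not depend on $c_0$. Finally $\rho'\leq C(c_0+c_0^4)$, which is at most $1/2$ for small $c_0$. \hfill$\Box$

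\vskip 0.08in
The constant $c_0$ produced by this proof is very small. Theorem \ref{ThmB} identifies the order in $\omega$, whereas Theorem \ref{ThmA} gives the better numerical condition for the values of $\omega$ used in practice.

A normalized Gaussian matrix satisfies $\delta_{3k}\leq\delta$ with high probability once $m$ exceeds a constant multiple of $\delta^{-2}k\log(en/k)$ \cite[Chapter 9]{FR13}. Condition (\ref{old}) thus leads to a factor $\omega^2$ in the sufficient number of measurements. Our results reduce this factor to $\omega^{2/3}$ for ROT$\omega$ and to $\omega^{1/2}$ for ROTP$\omega$.

\section{Sharpness of the RIP bounds}

Both examples rest on one mechanism. A small entry outside the true support survives every compression. Because the weights sum to $k$, a block of $\omega$ correct entries is then forced to shrink slightly each time.

\subsection{A common construction}

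Let $k\in\{\omega,\omega+1\}$ with $\omega\geq3$. Let $G$ be a symmetric matrix of order $k+1$ whose distance from $I$ in the spectral norm satisfies $0<\|G-I\|<1$. Choose an integer $n'\geq3k/\|G-I\|$. Let the $n'-1$ rows of $A'$ form an orthonormal basis of $\mathbf{e}^\perp\subset\mathbb{R}^{n'}$, and set
$$A=\begin{pmatrix}G^{1/2}&0\\0&A'\end{pmatrix}.$$
Then $m<n$. For $3k$-sparse $v$ we have $0\leq\|v\|_2^2-\|A'v\|_2^2=(\mathbf{e}^Tv)^2/n'\leq(3k/n')\|v\|_2^2$. Hence
$$\delta_{3k}\leq\|G-I\| .$$

We take $x^0=0$ and $y=Ax$, with $x$ supported on the first $k+1$ coordinates. All vectors $x^p$, $z^j$ and $r^j$ then vanish on the last $n'$ coordinates, which we call idle. We regard these vectors as elements of $\mathbb{R}^{k+1}$, so that $r^j=G(x-z^j)$. Since $G$ is positive definite, $z^j$ is uniquely determined by $z^{j-1}$.

Since $n'>k$, some idle weight is less than $1$. Thus (\ref{kkt}) and Lemma \ref{KKT}(i) give
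\begin{equation}\label{sign}
\lambda_j\geq0,\qquad z_i^jr_i^j\geq0\quad\textrm{for all }i\textrm{ and }j\geq1 .
\end{equation}
Also $\sum_{i\leq k+1}(1-w_i^{(j)})\geq1$. Equality holds if $\lambda_j>0$, because the idle weights then vanish. Using $w\leq\exp(w-1)$ for each weight, we obtain
\begin{equation}\label{prod}
\prod_{i=1}^{k+1}\frac{z_i^\omega}{z_i^0}\leq\exp(-\omega)\qquad\textrm{if }z_1^0,\dots,z_{k+1}^0\textrm{ are nonzero}.
\end{equation}

We call $\{1,\dots,\omega\}$ the block. Let $f_0$ be the unit vector with entries $1/\sqrt\omega$ on the block. Let $f_1$ and $f_2$ be the coordinate vectors with indices $\omega+1$ and $\omega+2$; the latter is present only when $k=\omega+1$. In the examples, $G$, $x$ and $z^0$ are invariant under permutations of the block. By uniqueness so is every $z^j$, and we may write
$$z^j=(1-a_j)f_0+\zeta_jf_1+v_jf_2 .$$

\begin{Lem}\label{survive}
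Let $c>0$ and $0<a_0<1$, with $\zeta_0\geq ca_0/2$ and $c^2a_0\omega\geq4$. Suppose that, for $1\leq j\leq\omega$,
$$f_1^Tr^j=ca_j-\zeta_j,\qquad f_0^Tr^j\leq a_j,\qquad\textrm{and}\qquad f_0^Tr^j>0~\textrm{ if }a_j>a_0 .$$
Then $\zeta_j\geq ca_0/2$ and $1-a_j\geq(1-a_0)(1-1/\omega)^j$ for all $j$.
\end{Lem}

\emph{Proof.} We have $a_0\leq a_{j-1}\leq a_j\leq1$. For $i$ in the block,
$$z_i^{j-1}r_i^j=(1-a_{j-1})f_0^Tr^j/\omega\leq a_j/\omega .$$
If $\lambda_j>0$, then $\sum_{i\leq k+1}(1-w_i^{(j)})=1$, so some block weight is positive and (\ref{kkt}) gives $\lambda_j\leq a_j/\omega$. This bound also holds if $\lambda_j=0$. If we had $\zeta_{j-1}\geq ca_0/2>\zeta_j$, then $w_{\omega+1}^{(j)}<1$, and (\ref{kkt}) would give
$$\lambda_j\geq\zeta_{j-1}(ca_j-\zeta_j)>\frac{ca_0}{2}\cdot\frac{ca_j}{2}\geq\frac{a_j}{\omega}.$$
This contradiction proves the first claim.

For the second claim, assume inductively that $a_{j-1}<1$. The block weights in $w^{(j)}$ are then all equal. If they are less than $1$, then $a_j>a_0$, and (\ref{kkt}) gives $\lambda_j>0$. So $\sum_{i\leq k+1}(1-w_i^{(j)})=1$, and the block weights are at least $1-1/\omega$. \hfill$\Box$

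\subsection{Failure of ROT$\omega$}

\begin{Thm}\label{ThmC}
Let $\omega\geq10^7$ and $k=\omega$. There are a matrix $A$ with $\delta_{3k}\leq(1+\sqrt5)\,\omega^{-1/3}$ and a $k$-sparse unit vector $x$ such that the iterates of ROT$\omega$ with $y=Ax$ and $x^0=0$ satisfy $\|x^p-x\|_2\geq1/2$ for all $p$.
\end{Thm}

\emph{Proof.} Take
$$c=2\omega^{-1/3},\qquad G=I+c\,(f_0f_1^T+f_1f_0^T-f_0f_0^T),\qquad x=f_0 .$$
Then $\|G-I\|=c(1+\sqrt5)/2=(1+\sqrt5)\omega^{-1/3}$. We show by induction that $x^p=(1-H)f_0$ for some $H\in[1/2,1]$. This is true for $p=0$.

Given such an $x^p$, we have $z^0=(1-cH)f_0+cHf_1$, so $a_0=\zeta_0=cH$ and $c^2a_0\omega=8H\geq4$. Moreover
$$r^j=\big((1-c)a_j-c\zeta_j\big)f_0+(ca_j-\zeta_j)f_1 .$$
By (\ref{sign}), $0\leq\zeta_j\leq ca_j$ for $j\geq1$. Therefore $0<(1-c-c^2)a_j\leq f_0^Tr^j\leq a_j$, and Lemma \ref{survive} applies. It gives $\zeta_\omega/\zeta_0\geq c/2=\omega^{-1/3}$, so (\ref{prod}) implies
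$$1-a_\omega\leq\exp(-1)\,\omega^{1/(3\omega)}<1/2 .$$
The lemma also gives $1-a_\omega\geq(1-c)(1-1/\omega)^\omega>1/3$ and $a_1\leq c+1/\omega$. Since $\omega\geq10^7$,
$$\zeta_\omega\leq\zeta_1\leq ca_1\leq4\omega^{-2/3}+2\omega^{-4/3}<\frac{1}{3\sqrt\omega}<\frac{1-a_\omega}{\sqrt\omega}.$$
Hence ${\cal H}_k$ keeps exactly the block, and $x^{p+1}=(1-a_\omega)f_0$ with $a_\omega\in[1/2,1]$. \hfill$\Box$

\subsection{Failure of ROTP$\omega$}

In the last example the support is found correctly, so a pursuit step would recover $x$. We now add a correct entry that is driven out as the block shrinks.

\begin{Thm}\label{ThmD}
Let $\omega>32$ and $k=\omega+1$. There are a matrix $A$ with $\delta_{3k}\leq(32/\omega)^{1/4}$, a $k$-sparse vector $x$ and a vector $\widehat x\neq x$ such that the iterates of ROTP$\omega$ with $y=Ax$ and $x^0=0$ satisfy $x^p=\widehat x$ for all $p\geq1$.
\end{Thm}

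\emph{Proof.} Take
$$c=(8/\omega)^{1/4},\qquad G=I+c\,f_0(f_1-f_2)^T+c\,(f_1-f_2)f_0^T,\qquad x=f_0+\frac c2f_2 .$$
Then $c^2<1/2$ and $\|G-I\|=\sqrt2\,c=(32/\omega)^{1/4}<1$. For $z=(1-a)f_0+\zeta f_1+vf_2$,
\begin{equation}\label{res}
G(x-z)=\Big(a-c\zeta-\frac{c^2}2+cv\Big)f_0+(ca-\zeta)f_1+\Big(\frac c2-ca-v\Big)f_2 .
\end{equation}
Put
$$\widehat a=\frac{c^2}{2(1-c^2)}\in\Big(\frac{c^2}2,\frac12\Big),\qquad\widehat x=(1-\widehat a)f_0+c\,\widehat af_1,\qquad\widehat v=c\Big(\frac12-\widehat a\Big)>0 .$$
By (\ref{res}), $G(x-\widehat x)=\widehat vf_2$. Thus $\widehat x$ is the least-squares solution on its support $\widehat T=\{1,\dots,\omega+1\}$, which has $k$ elements.

Consider the first iteration. Here $z^0=Gx=(1-c^2/2)f_0+cf_1-(c/2)f_2$. The point $\widehat x$ arises from $z^0$ through weights in $[0,1]$ on $\widehat T$ and the weight $0$ at index $\omega+2$. The idle weights can be chosen to make the sum equal to $k$, so $\widehat x$ is feasible. Every feasible $z$ has $f_2^Tz\leq0$, and hence $(z-\widehat x)^TG(x-\widehat x)\leq0$. By (\ref{convex}) and uniqueness, $z^1=\widehat x$. The same argument gives $z^j=\widehat x$ for all later $j$. Therefore $x^1=\widehat x$.

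Now let $x^p=\widehat x$. Then $a_0=\widehat a$, $\zeta_0=c\,\widehat a$ and $v_0=\widehat v$. Since $0\leq\zeta_j\leq c\,\widehat a$ and $0\leq v_j\leq c/2$, (\ref{res}) shows that
$$a_j-a_0\leq f_0^Tr^j\leq a_j .$$
Also $c^2a_0\omega>c^4\omega/2=4$. By Lemma \ref{survive}, $a_\omega<1$ and
$$\zeta_\omega\geq\zeta_0/2>c^3/4=c/\sqrt{2\omega}.$$
We claim that $v_\omega$ is strictly smaller than every entry of $z^\omega$ on $\widehat T$. If $a_\omega\geq1/2$, then $f_2^Tr^\omega\leq-v_\omega$ by (\ref{res}), and (\ref{sign}) forces $v_\omega=0$. If $a_\omega<1/2$, then the block entries exceed $1/(2\sqrt\omega)$, and (\ref{prod}) gives
$$v_\omega\leq2^{\omega+1}\exp(-\omega)\,v_0\leq c\,2^\omega\exp(-\omega)<\frac{c}{2\sqrt\omega}.$$
The claim holds in both cases. Hence $T=\widehat T$ and $x^{p+1}=\widehat x$. \hfill$\Box$

\vskip 0.08in
Corollary \ref{CorA} and Theorems \ref{ThmB}, \ref{ThmC} and \ref{ThmD} together prove (\ref{summary}). Both examples start from zero, so (\ref{summary}) remains true if only that initial point is allowed.

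\section{Conclusions}

The largest bound on $\delta_{3k}$ that guarantees recovery of all $k$-sparse signals, uniformly in $k$, has order $\omega^{-1/3}$ for ROT$\omega$ and order $\omega^{-1/4}$ for ROTP$\omega$. This answers the question of Zhao and Luo on improving their bounds of order $1/\omega$. With two or three compressions per iteration, it suffices that $\delta_{3k}\leq3/8$ or $\delta_{3k}\leq1/3$, respectively.

The sharpness proved here concerns the orders only. We do not know the exact thresholds for a fixed $\omega\geq2$, nor whether $\omega^{1/3}\Delta_{\rm ROT}(\omega)$ and $\omega^{1/4}\Delta_{\rm ROTP}(\omega)$ converge. Our examples take $k$ close to $\omega$, and the case of fixed $k$ with $\omega\to\infty$ also remains open.

\end{document}
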